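# LOCAL MINIMAX RATES AND LIMIT LAWS FOR DYNAMIC TIME WARPING OF TWO SMOOTH CURVES

Claude

*Autonomous unpublished manuscript*

Two recordings of one process often show the same features at different times. Wang and Gasser (1997) estimate the shift function between them by smoothing the data and minimizing a cost which compares the normalized curves and their derivatives. Their theorem is pointwise, with rates $n^{-1/7}$ and $n^{-1/5}$, and its limit is degenerate whenever the alignment is exact. We keep their cost, use a kernel of higher order, and assume that the noise-free problem has a unique, nondegenerate solution. For $C^4$ curves we obtain normal limits at regular points, with rates $n^{-4/9}$, $n^{-1/3}$ or $n^{-2/9}$ according as the solution matches the curves, their derivatives or neither. We also obtain uniform rates. For exact alignments the uniform error is governed by the extrema and has a non-Gaussian limit. For inexact alignments the slope constraint may be active. When the leading terms do not vanish, these rates are locally minimax under Gaussian noise. Among exactly aligned pairs, a correction near the extrema attains a faster, optimal uniform rate.

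*Key words and phrases.* Curve registration, shift functions, dynamic time warping, kernel estimation, pinching, minimax rates.

## 1. Introduction

Growth curves of two children, or two utterances of one word, pass through similar stages at different speeds. Comparing them requires a shift function, which carries the time scale of one curve to that of the other. It has to be estimated from noisy measurements

$$y_i=f(i/n)+\varepsilon_i,\qquad y_i'=g(i/n)+\varepsilon_i'. \tag{1}$$

Structural analysis [Kneip and Gasser (1992)] does this by matching landmarks such as extrema. Dynamic time warping [Sakoe and Chiba (1978)] minimizes a cost over increasing paths of restricted slope.

Wang and Gasser (1997) proposed a cost in which a weight $\alpha$, itself optimized, balances the mismatch of the curves against that of their derivatives. Let $(\bar u,\bar\alpha)$ be the noise-free solution and $(\hat u,\hat\alpha)$ the solution for the smoothed data. Their Theorem 4.1 states, for $C^4$ curves, that $\hat u(t)$ is asymptotically normal at the rate $n^{-1/7}$ if $\bar\alpha\ne1$ and $n^{-1/5}$ if $\bar\alpha=1$.

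That theorem leaves several matters open. Its variance is zero whenever $\bar\alpha\in\{0,1\}$, which includes both models for which the cost was designed. In those models its invertibility condition fails at the landmarks. It requires the slope constraint to be inactive everywhere. It gives no lower bound and no uniform result, and Remark (b) after the theorem asks for a rate for $\|\hat u-\bar u\|$.

Later work has mostly studied other criteria. Wang and Gasser (1999) treat a sample of curves. Tang and Müller (2008) and Chen and Müller (2022) obtain rates for pairwise warps in a finite-dimensional spline family. Chakraborty and Panaretos (2021) obtain rates for registration by local variation in a rank-one model. Bhaumik, Srivastava and Sengupta (2017) prove consistency of a method without presmoothing, and Wu (2026) gives a noise-free consistency theory for Sobolev penalties. The tendency of least squares to distort time near peaks of unequal height is known as pinching [Ramsay and Li (1998), Marron, Ramsay, Sangalli and Srivastava (2015)]. We know of no limit law for this effect, and of no uniform rate or lower bound for the Wang–Gasser alignment.

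This paper provides them, for $C^s$ curves with $s\ge4$, under the uniqueness and nondegeneracy conditions of Section 3. Table 1 shows the case $s=4$.

**Table 1.** *Rates for $C^4$ curves. Our pointwise rates hold at interior points which are not landmarks (first two rows) or near which the slope constraint is inactive (last row).*

| Case | Wang–Gasser, pointwise | Pointwise | Uniform | Uniform, after correction |
|---|---|---|---|---|
| $\bar\alpha=1$ | $o_P(n^{-1/5})$ | $n^{-4/9}$ | $n^{-2/9}$ | $n^{-1/3}$ |
| $\bar\alpha=0$ | $o_P(n^{-1/7})$ | $n^{-1/3}$ | $n^{-1/6}$ | $n^{-2/9}$ |
| $0<\bar\alpha<1$ | $n^{-1/7}$ | $n^{-2/9}$ | $(\log n/n)^{2/9}$ | not applicable |

Section 2 states the variational problem. Section 3 separates exact from inexact alignment and introduces the limiting shape of a pinch. Section 4 contains the limit theorems and lower bounds. Proofs are in the Appendix.

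## 2. Dynamic time warping

Let $I=[0,1]$ and let $J$ be a compact interval. Let $f,g\in C^s(\mathbf R)$ for an integer $s\ge4$, with $f$ nonconstant on $I$ and $g$ nonconstant on $J$. The symbol $\|\cdot\|$ denotes the supremum norm over $I$, or over $J$ for $g$ and functions derived from it. For $\nu=0,1$ put

$$p_\nu=f^{(\nu)}/\|f^{(\nu)}\|,\qquad q_\nu=g^{(\nu)}/\|g^{(\nu)}\|,$$

and define

$$F(t,x,\alpha)=\alpha^2\bigl(p_0(t)-q_0(x)\bigr)^2+(1-\alpha)^2\bigl(p_1(t)-q_1(x)\bigr)^2 .$$

The slope penalty $\phi:\mathbf R\to[0,\infty]$ is convex and lower semicontinuous. It vanishes exactly on $[m,M]$, where $0<m<M$, and is infinite outside a compact subset of $(0,\infty)$. Let $\psi$ be the right derivative of its convex conjugate $\phi^*$. Then $\psi$ is bounded and nondecreasing, and we assume that it is locally Lipschitz on $\mathbf R\setminus\{0\}$. Examples are the explicit penalty of Wang and Gasser and the hard constraint, for which $\phi=\infty$ outside $[m,M]$. Write $\Phi(u)=\int_0^1\phi(u')\,dt$.

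Fix closed intervals $J_0,J_1\subset J$, possibly single points, so that endpoints may be free or prescribed. A Lipschitz path $u:I\to J$ is *admissible* if $u(0)\in J_0$, $u(1)\in J_1$ and $\Phi(u)<\infty$. We assume that such a path exists. We use Lipschitz paths because uniform limits of $C^1$ paths may have corners. The problem is to minimize

$$\mathcal C(u,\alpha)=\int_0^1F(t,u(t),\alpha)\,dt+\Phi(u) \tag{2}$$

over admissible $u$ and $\alpha\in[0,1]$. A solution is denoted by $(\bar u,\bar\alpha)$.

Let $A_\nu(u)=\int_0^1(p_\nu-q_\nu\circ u)^2dt$. Unless both integrals vanish, the best weight for a given path is

$$\alpha=\frac{A_1(u)}{A_0(u)+A_1(u)}. \tag{3}$$

## 3. Exact and inexact alignment

### 3.1. Exact alignment

By (3), $\bar\alpha=1-\nu$ with $\nu\in\{0,1\}$ forces $p_\nu=q_\nu\circ\bar u$. The nonlinear shift model $f=a\,g\circ u$, $a>0$, gives such an identity with $\nu=0$. The shape-invariant model, in which $u$ is affine and a constant is added, gives one with $\nu=1$. In both cases $u(I)$ must contain a maximizer of $|q_\nu|$. We write $p=p_\nu$ and $q=q_\nu$.

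**Conditions.**

- (E1) The solution of (2) is unique, and $\bar\alpha=1-\nu$ with $\nu\in\{0,1\}$.
- (E2) $\bar u\in C^1(I)$ and $m<\bar u'<M$ on $I$.
- (E3) The zeros of $q'$ in $\bar u(I)$ are simple and interior to $\bar u(I)$, and $|q|$ has a single maximizer on $J$.

Call these zeros $x_j=\bar u(\tau_j)$, and put $\lambda_j=\bar u'(\tau_j)$. The finitely many points $\tau_j$ are the *landmarks*. The function $|p|$ has a single maximizer $\tau_*$, which is a landmark or an endpoint of $I$, and $\bar u(\tau_*)$ maximizes $|q|$.

Near a landmark the two smoothed curves resemble parabolas whose vertices have slightly different heights. Aligning them leads to the following problem. Write $h_\zeta(y)=\operatorname{sgn}(y)(y^2+\zeta)^{1/2}$ for large $|y|$.

**Lemma 3.1.** *Let $m<\lambda<M$ and $\zeta\in\mathbf R$. Among Lipschitz functions $v$ on $\mathbf R$ with $m/\lambda\le v'\le M/\lambda$ which equal $h_\zeta$ for all large $|y|$, the functional*

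$$E_\zeta(v)=\int\bigl(v(y)^2-y^2-\zeta\bigr)^2dy$$

*has exactly one minimizer $v_{\lambda,\zeta}$. It is odd, $v_{\lambda,0}(y)=y$, and $v_{\lambda,k^2\zeta}(y)=k\,v_{\lambda,\zeta}(y/k)$ for $k>0$. Consequently*

$$H_\lambda(\zeta):=\sup_y|v_{\lambda,\zeta}(y)-y|=c_\lambda^{\pm}|\zeta|^{1/2},$$

*where $\pm$ is the sign of $\zeta$ and $0<c_\lambda^\pm<\infty$.*

### 3.2. Inexact alignment

Now let $0<\bar\alpha<1$. A bar on a derivative of $F$ means evaluation at $(t,\bar u(t),\bar\alpha)$. Put $\rho=p_1-q_1\circ\bar u$.

Let $\Omega$ be the open set of $t\in(0,1)$ near which $\bar u$ is $C^1$ with slope in $(m,M)$. Given $t_0\in\Omega$, define

$$\Lambda(t)=\int_{t_0}^t\bar F_x,\qquad \Omega_1=\{t\in I:\Lambda(t)\ne0\ \text{or}\ \Lambda'(t)\ne0\}.$$

We shall see that $\Lambda$ is the Lagrange multiplier of the slope constraint. It vanishes on $\Omega$, and so does not depend on $t_0$. Thus the path is free on $\Omega$ and constrained on $\Omega_1$.

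**Conditions.**

- (G1) $0<\bar\alpha<1$, and there is $c>0$ such that, for all admissible $u$ and all $\alpha\in[0,1]$,
$$\mathcal C(u,\alpha)-\mathcal C(\bar u,\bar\alpha)\ge c\bigl(\|u-\bar u\|_2^2+(\alpha-\bar\alpha)^2\bigr).$$
- (G2) $\Omega\ne\emptyset$, the set $\Omega\cup\Omega_1$ has full measure, and $\bar F_{xx}>0$ on $I\setminus\Omega_1$.

Condition (G1) holds if the solution is unique and the Hessian of $F$ in $(x,\alpha)$ is positive definite along it; see Section A.4. If moreover (E2) holds, as Wang and Gasser assume, then $\Omega=(0,1)$ and (G2) holds as well.

## 4. Estimation and asymptotics

We observe (1) at all points $i/n$ of fixed bounded neighborhoods of $I$ and $J$, respectively, so that smoothing has no boundary effects. The errors are independent and centered, with variances $\sigma_f^2>0$ and $\sigma_g^2>0$ and uniformly bounded fourth moments.

Let $K\in C^\infty$ be supported in $[-1,1]$, with $\int K=1$ and $\int x^kK(x)\,dx=0$ for $1\le k\le s$. We use the estimator of Gasser and Müller (1984),

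$$\hat f(t)=\frac1b\sum_i y_i\int_{(i-1/2)/n}^{(i+1/2)/n}K\Bigl(\frac{t-x}{b}\Bigr)dx,$$

and define $\hat g$ likewise. Derivatives are estimated by differentiating $\hat f$ and $\hat g$. The bandwidth is

$$b=n^{-1/(2s+1)}, \tag{4}$$

except where we specify

$$b=(\log n/n)^{1/(2s+1)}. \tag{5}$$

Let $(\hat u,\hat\alpha)$ be any measurable choice of solution of (2) with $\hat f,\hat g$ in place of $f,g$, including in the normalizing constants. Consistency needs none of the conditions of Section 3.

**Lemma 4.1.** *Problem (2) has a solution. The distance from $(\hat u,\hat\alpha)$ to the set of solutions, measured by $\|u\|+|\alpha|$, tends to zero in probability.*

**Theorem 4.1.** *Assume (E1)–(E3). Put $\delta=n^{-(s-\nu)/(2s+1)}$ and*

$$V=\Bigl(\frac{\sigma_f^2}{\|f^{(\nu)}\|^2}+\frac{\sigma_g^2}{\|g^{(\nu)}\|^2}\Bigr)\int(K^{(\nu)})^2 .$$

*Then $\hat\alpha-\bar\alpha=O_P(\delta^{5/2})$, and the following hold.*

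(a) *If $t\in(0,1)$ is not a landmark, then*

$$\delta^{-1}\bigl(\hat u(t)-\bar u(t)\bigr)\Rightarrow N\Bigl(0,\ \frac{V\,(1+p(t)^2)}{q'(\bar u(t))^2}\Bigr).$$

(b) *Attach independent $N(0,V)$ variables $Z(\tau)$ to the distinct points among $\tau_*$ and the landmarks, and put*

$$\zeta_j=\frac{2}{q''(x_j)}\bigl[Z(\tau_j)-p(\tau_j)p(\tau_*)Z(\tau_*)\bigr].$$

*Jointly in $j$, in the topology of locally uniform convergence in $y$,*

$$\delta^{-1/2}\bigl[\hat u(\tau_j+\delta^{1/2}y/\lambda_j)-x_j\bigr]\Rightarrow v_{\lambda_j,\zeta_j}(y).$$

(c) *We have*

$$\delta^{-1/2}\|\hat u-\bar u\|\Rightarrow\max_jH_{\lambda_j}(\zeta_j).$$

*The limit is almost surely positive if some landmark differs from $\tau_*$, and is zero otherwise.*

**Theorem 4.2.** *Assume (G1) and (G2), and put $\eta=b^{s-2}$.*

(a) *For every $t\in\Omega$,*

$$\eta^{-1}\bigl(\hat u(t)-\bar u(t)\bigr)\Rightarrow N\Bigl(0,\ \frac{4(1-\bar\alpha)^4\rho(t)^2\sigma_g^2}{\|g'\|^2\,\bar F_{xx}(t)^2}\int(K'')^2\Bigr).$$

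(b) *$\hat\alpha-\bar\alpha=o_P(\eta)$, and $\sup_S|\hat u-\bar u|=o_P(\eta)$ for every compact $S\subset\Omega_1$.*

(c) *$\|\hat u-\bar u\|_2=O_P(\eta)$ and $\|\hat u-\bar u\|=O_P(\eta\sqrt{\log n})$. With bandwidth (5),*

$$\|\hat u-\bar u\|=O_P\bigl((\log n/n)^{(s-2)/(2s+1)}\bigr).$$

We next turn to optimality near a given pair $(f,g)$. Let $\mathcal N_n$ consist of the pairs $(f^*,g^*)$ of $C^s$ functions with

$$\sup_{\mathbf R}|(f^*-f)^{(k)}|+\sup_{\mathbf R}|(g^*-g)^{(k)}|\le b^{s-k},\qquad 0\le k\le s.$$

For each such pair fix any optimal path $u^*$ in (2), and let $P^*$ be the law of the data. We say that an estimator $\hat w$ *attains the local minimax rate* $r_n$ for a loss $\mathcal L$ if

$$\lim_{L\to\infty}\limsup_n\ \sup_{\mathcal N_n}P^*\{\mathcal L(\hat w,u^*)>Lr_n\}=0$$

and if, for Gaussian errors and some $c>0$,

$$\liminf_n\ \inf_{\tilde w}\ \sup_{\mathcal N_n}P^*\{\mathcal L(\tilde w,u^*)\ge cr_n\}>0,$$

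where the infimum is over all estimators.

**Theorem 4.3.** *The estimator $\hat u$ attains the local minimax rate in each of the following cases.*

(a) *Under (E1)–(E3), for the absolute error at a point $t\in(0,1)$ which is not a landmark, with $r_n=n^{-(s-\nu)/(2s+1)}$.*

(b) *Under (E1)–(E3), if some landmark differs from $\tau_*$, for the uniform error, with $r_n=n^{-(s-\nu)/(4s+2)}$.*

(c) *Under (G1) and (G2), for the absolute error at a point $t\in\Omega$ with $\rho(t)\ne0$, with $r_n=n^{-(s-2)/(2s+1)}$.*

(d) *Under (G1) and (G2), if $\rho\not\equiv0$ on $\Omega$, for the uniform error, with $r_n=(\log n/n)^{(s-2)/(2s+1)}$. Here $b$ is given by (5), both in $\hat u$ and in $\mathcal N_n$.*

The alternatives used for (b) cannot be aligned exactly. If exact alignment is known to be possible, the pinches can be removed. Put $r=s-\nu$. For each zero $\hat\tau$ of $\hat f^{(\nu+1)}$ in $I$, replace $\hat u$ on $[\hat\tau-b,\hat\tau+b]$ by the polynomial of degree at most $r-2$ which interpolates it at the $r-1$ nodes

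$$\hat\tau-b\quad\text{and}\quad\hat\tau+ib,\quad 1\le i\le r-2 .$$

Call the result $\check u$. If two of the intervals overlap or a node leaves $I$, put $\check u=\hat u$.

**Theorem 4.4.** *Assume (E1)–(E3), with at least one landmark. Restrict $\mathcal N_n$ to the pairs for which $p_\nu^*=q_\nu^*\circ u^*$ for some admissible path with $\Phi(u^*)=0$, and take such a path as the target. On this class $\check u$ attains the local minimax rate $n^{-(s-\nu-1)/(2s+1)}$ for the uniform error.*

**Remarks.** (a) The variance in Theorem 4.1 of Wang and Gasser contains the factor $(p_0-q_0\circ\bar u)^2$ if $\bar\alpha=1$ and the factor $\rho^2$ otherwise. By (3) it vanishes in both exact cases. Theorem 4.1(a) gives the nondegenerate limit, in which the term $p(t)^2$ comes from estimating the supremum norms.

(b) The three pointwise rates are those for estimating a function and its first two derivatives [Stone (1980)]. In the inexact case, the gain from $n^{-1/7}$ to $n^{-2/9}$ comes from the choice of kernel and bandwidth. The rate in Theorem 4.4 is the familiar rate for locating an extremum [see Müller (1985)], here achieved by the whole path.

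(c) The variance in Theorem 4.2(a) involves $\bar F_{xx}(t)$ alone, whereas Wang and Gasser invert the Hessian in $(x,\alpha)$ at $t$. The weight $\alpha$ is one number shared by all $t$. Its normal equation is an integral, in which the leading noise averages out. We do not use their theorem.

(d) Our conditions concern the whole path, while their invertibility condition concerns one point, so neither set of hypotheses contains the other. Some uniqueness is needed if every choice of $\hat u$ is to converge to $\bar u$. Condition (E1) excludes pairs for which both curves and derivatives can be matched exactly.

(e) At a landmark itself the error is $o_P(\delta^{1/2})$, because the limit profile is odd. The largest errors occur at a distance of order $\delta^{1/2}$ from it. We do not determine the exact order at the landmark or on $\Omega_1$.

## APPENDIX: Proofs

The letters $c$ and $C$ denote positive constants which may change from line to line. We first reduce everything to deterministic perturbations of $(f,g)$. These are then handled by comparing the optimal path with modified paths.

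### A.1. The smoother, and proof of Lemma 4.1

Put $\Delta=\hat f-f$ and $\Gamma=\hat g-g$. Let $\ell=\sqrt{\log n}$ under (4) and $\ell=1$ under (5). In the exact case, which always uses (4), let $d(t)$ be the distance from $t$ to the landmarks, with $d\equiv1$ if there are none, and put

$$Y(t)=\frac{\Delta^{(\nu)}(t)}{\|f^{(\nu)}\|}-\frac{\Gamma^{(\nu)}(\bar u(t))}{\|g^{(\nu)}\|}.$$

Consider the following bounds.

- (B1) $|\Delta^{(k)}|,|\Gamma^{(k)}|\le L\ell b^{s-k}$ for $0\le k\le3$, on fixed small neighborhoods of $I$ and $J$.
- (B2) $\|\Gamma''\|_{L^4(J)}\le Lb^{s-2}$.
- (B3) In the exact case, $|Y(\tau_*)|\le L\delta$ and $|Y(t)|\le L\delta(1+d(t)/b)$ on $I$.

**Lemma A.1.** *The probability of (B1)–(B3) is arbitrarily close to one for large $L$ and $n$, uniformly when the data come from a pair in $\mathcal N_n$. If they come from $(f,g)$ and (4) holds, then for fixed $k\le2$ the variables $b^{k-s}\Delta^{(k)}(t)$ at distinct points converge jointly to independent $N(0,\sigma_f^2\int(K^{(k)})^2)$ variables. The same holds, independently, for $\Gamma$.*

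*Proof.* Write $K_b=b^{-1}K(\cdot/b)$. We have $E\hat f^{(k)}=K_b*f^{(k)}+O(n^{-1}b^{-k})$. By Taylor's formula and the moment conditions, the mean of $\Delta^{(k)}$ is $o(b^{s-k})$ under $(f,g)$, and $O(b^{s-k})$ uniformly over $\mathcal N_n$.

The centered part $N_k(t)$ is a sum of $O(nb)$ errors with weights $O(n^{-1}b^{-k-1})$. Its variance is asymptotic to $\sigma_f^2\int(K^{(k)})^2/(nb^{2k+1})$, and its fourth moment is $O((nb^{2k+1})^{-2})$. The same holds for $g$, which gives (B2). Lyapunov's theorem gives the normal limits, and distinct points eventually use disjoint data.

For (B1), truncate the errors at $n^{1/4}\log n$. With probability tending to one this changes none of them, and it changes their means by $O(n^{-3/4})=o(b^s)$. Since $n^{1/4}\log^{3/2}n=o(\sqrt{nb})$, Bernstein's inequality on a grid of mesh $n^{-2}$ gives

$$\max|N_k|=O_P\bigl(\{\log n/(nb^{2k+1})\}^{1/2}\bigr)=O_P(\ell b^{s-k}).$$

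The truncated sums have Lipschitz constant $O(n)$, so the grid suffices.

Finally, on an interval $T$ of length $b$,

$$E\sup_TN_\nu^2\le C\,E\int_T\bigl(b^{-1}N_\nu^2+bN_{\nu+1}^2\bigr)\le C\delta^2 .$$

Sum this bound with weight $(1+i)^{-2}$ over the intervals at distance $ib$ from a landmark, and do the same for $g$. Markov's inequality gives (B3). □

From now on $\hat f,\hat g$ may be any *deterministic* sequence of $C^3$ functions satisfying (B1)–(B3) with a fixed $L$, and hats denote the quantities computed from them. An $O$ or $o$ estimate proved for all such sequences holds uniformly over them, since otherwise one could select a violating sequence. By Lemma A.1 it then holds in probability for the kernel estimates. Pairs in $\mathcal N_n$ satisfy (B1)–(B3) themselves, so the same estimates apply to $u^*$.

*Proof of Lemma 4.1.* Admissible paths are uniformly bounded and uniformly Lipschitz. Along a uniformly convergent sequence their derivatives converge weakly, so $\Phi$ is lower semicontinuous. The Arzelà–Ascoli theorem gives existence. By (B1), $\hat F\to F$ uniformly. Hence every subsequence of $(\hat u,\hat\alpha)$ has a further subsequence converging to a minimizer of $\mathcal C$. □

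### A.2. A comparison lemma, and proof of Lemma 3.1

The next lemma, like Step 5 of Section A.4, adapts the classical truncation method for variational problems [Stampacchia (1965)].

**Lemma A.2.** *Let $G$ be continuous, and let $u$ minimize $\int G(t,u(t))\,dt+\Phi(u)$ over admissible paths. On a closed interval $T\subset I$, let $w$ be Lipschitz with $m+\kappa\le w'\le M-\kappa$ and $|u-w|\le D$, where $\kappa>0$. Let $\gamma\ge0$. Suppose that $G(t,x)<G(t,u(t))$ whenever $t\in T$, the point $x\ne u(t)$ lies in the closed interval between $w(t)$ and $u(t)$, and $|x-w(t)|\ge\gamma$.*

*Then $|u-w|\le\gamma$ at every point of $T$ at distance at least $D/\kappa$ from the ends of $T$. An end $i\in\{0,1\}$ with $w(i)\in J_i$ need not be counted.*

*Proof.* Let $t_1$ be such a point. For $t\in T$, project $u(t)$ onto the interval with center $w(t)$ and radius $\gamma+\kappa|t-t_1|$. Nothing changes at a counted end, and at an uncounted end the new value stays in $J_i$. Almost everywhere the new slope equals $u'$ or lies in $[m,M]$. So the new path is admissible and $\Phi$ has not increased. Since $G$ decreases strictly wherever the path has changed, it has not changed anywhere. □

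*Proof of Lemma 3.1.* Choose $y_0>|\zeta|^{1/2}$ so large that $h_\zeta'(y)$ and $h_\zeta(y)/y$ stay in a compact subinterval of $(m/\lambda,M/\lambda)$ for $y\ge y_0$. For $R\ge y_0+1$, minimize the integral over $[-R,R]$ subject to $v(\pm R)=\pm X$, where $X=h_\zeta(R)$. A minimizer $v^R$ exists by compactness.

Let $y(x)$ be the inverse of a competitor $v$, and put $W(y,x)=\int_0^y(x^2-z^2-\zeta)^2dz$. Integrating $dW$ along the graph gives

$$E_\zeta(v)=\text{const}+4\int_{-X}^X x\Bigl[\tfrac13y(x)^3+(\zeta-x^2)y(x)\Bigr]dx, \tag{6}$$

where the constant depends only on the endpoints.

Split $y=y_{\rm o}+y_{\rm e}$ into its odd and even parts. The odd part satisfies the same slope and boundary conditions as $y$, and $xy_{\rm o}(x)>0$ for $x\ne0$. Replacing $y$ by $y_{\rm o}$ lowers (6) by exactly $4\int xy_{\rm o}y_{\rm e}^2\,dx$. Every minimizer is therefore odd. On odd increasing functions (6) is strictly convex, so $v^R$ is unique.

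The path which is linear on $[-y_0,y_0]$ and equals $h_\zeta$ elsewhere shows that the minimum is bounded in $R$. Since $v^R>0$ on $(0,R]$, the $L^2[y_0,R]$ norm of $v^R-h_\zeta$ is bounded. By the Lipschitz property, so is its supremum. Apply Lemma A.2 to this problem, with a hard slope constraint, $T=[y_0,R]$, $w=h_\zeta$ and $\gamma=0$. It gives $v^R=h_\zeta$ on $[y_1,R]$, with $y_1$ independent of $R$.

By uniqueness the functions $v^R$ agree for large $R$. They define the unique minimizer on $\mathbf R$. The scaling relation follows by a change of variables. Finally, $c_\lambda^\pm$ is finite and positive because $h_{\pm1}(y)-y$ is nonzero and tends to zero. □

### A.3. Proof of Theorem 4.1

Since $\delta\le b^3$, (B1) gives, uniformly,

$$\hat p-p,\ \hat q-q=O(\ell\delta),\qquad \hat p'-p',\ \hat q'-q'=O(\ell\delta/b)=o(\delta^{1/2}). \tag{7}$$

By (E3), $|p|$ decreases at least quadratically away from $\tau_*$. Any maximizer of $|\hat f^{(\nu)}|$ is therefore within $O((\ell\delta)^{1/2})$ of $\tau_*$. Over this distance $\Delta^{(\nu)}$ changes by $O((\ell\delta)^{3/2}/b)=o(\delta)$. Hence

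$$\|\hat f^{(\nu)}\|-\|f^{(\nu)}\|=p(\tau_*)\Delta^{(\nu)}(\tau_*)+o(\delta),$$

and similarly for $g$ at $\bar u(\tau_*)$. For $z=\hat p-\hat q\circ\bar u$ we obtain, uniformly on $I$,

$$z(t)=Y(t)-p(t)p(\tau_*)Y(\tau_*)+o(\delta). \tag{8}$$

In particular $z(\tau_j)=O(\delta)$, and (7) yields

$$|z(t)|\le C\delta+o(\delta^{1/2})\,d(t). \tag{9}$$

*Step 1. Matching levels away from the landmarks.* We have $|q'(\bar u(t))|\asymp d(t)$. Fix a small $c_0>0$ and a large $R$, and let $d(t)\ge R\delta^{1/2}$. By (7), in the tube $|x-\bar u(t)|\le c_0d(t)$ the derivative $\hat q'(x)$ has constant sign and is of order $d(t)$. By (9), the equation $\hat q(x)=\hat p(t)$ has exactly one root $\tilde u(t)$ in the tube, and

$$|\tilde u-\bar u|\le C|z|/d\le C\delta/d+o(\delta^{1/2}),\qquad |\tilde u'-\bar u'|\le CR^{-2}+o(1). \tag{10}$$

The last bound follows from $\tilde u'=\hat p'/\hat q'(\tilde u)$ and $\bar u'=p'/q'(\bar u)$.

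*Step 2. The minimal cost and a uniform bound.* Let $\chi$ be the piecewise linear cutoff which vanishes where $d\le R\delta^{1/2}$ and at $0$ and $1$, and equals one where both $d\ge2R\delta^{1/2}$ and $\min(t,1-t)\ge\delta^{3/4}$. Put $u^\circ=\bar u+\chi(\tilde u-\bar u)$.

By (10) and $\|z\|=O(\ell\delta)$, the slope of $u^\circ$ differs from $\bar u'$ by at most $CR^{-2}+o(1)$. So $u^\circ$ is admissible and $\Phi(u^\circ)=0$. Its residual $|\hat p-\hat q\circ u^\circ|$ is at most $|z|$, and vanishes where $\chi=1$. Therefore

$$\hat{\mathcal C}(\hat u,\hat\alpha)\le\hat{\mathcal C}(u^\circ,\bar\alpha)\le C\delta^{5/2}+C\ell^2\delta^{11/4}=O(\delta^{5/2}).$$

By Lemma 4.1, $\hat\alpha\to\bar\alpha$ and $\hat A_{1-\nu}(\hat u)\to A_{1-\nu}(\bar u)$. The latter limit is positive because $\bar\alpha$ is unique. Using (3), we conclude that

$$\hat A_\nu(\hat u)+\Phi(\hat u)+|\hat\alpha-\bar\alpha|=O(\delta^{5/2}). \tag{11}$$

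Let $D=\|\hat u-\bar u\|$, which tends to zero. Suppose that $D/\delta^{1/2}\to\infty$ along a subsequence. On an interval of length $cD$ we have $|\hat u-\bar u|\ge D/2$. The slope of $\mu=(\hat u+\bar u)/2$ is bounded below. Hence, on a subset of half the measure of this interval, $\mu$ is at distance at least $cD$ from the points $x_j$. This distance is also at least $cd-D$, so $|q'(\mu)|\ge c(D+d)$ on the subset. There

$$|q(\hat u)-q(\bar u)|=|\hat u-\bar u|\,|q'(\mu)+O(D^2)|\ge cD(D+d).$$

By (7) and (9), $\hat q(\hat u)-\hat p$ differs from $q(\hat u)-q(\bar u)$ by at most $C\delta+o(\delta^{1/2})(D+d)=o(D(D+d))$. Thus $\hat A_\nu(\hat u)\ge cD^5$, contradicting (11). We have proved

$$\|\hat u-\bar u\|=O(\delta^{1/2}). \tag{12}$$

*Step 3. Proof of (a).* Increase $R$ so that, by (12), $\hat u$ lies in the tube wherever $d\ge R\delta^{1/2}$. By (11),

$$\hat F_x(t,x,\hat\alpha)=2(1-|\hat\alpha-\bar\alpha|)^2\bigl(\hat q(x)-\hat p(t)\bigr)\hat q'(x)+O(\delta^5).$$

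In the tube, the first term has the sign of $x-\tilde u(t)$ and modulus at least $c\delta|x-\tilde u(t)|$. Apply Lemma A.2 on each component of $\{d\ge R\delta^{1/2}\}$, with $w=\tilde u$ and $\gamma=\delta^3$. For some $R_1$ it gives

$$|\hat u(t)-\tilde u(t)|\le\delta^3\quad\text{if }\min\{d(t),t,1-t\}\ge R_1\delta^{1/2}. \tag{13}$$

On small fixed intervals ending at $0$ and $1$, apply it with $w=\bar u$ and $\gamma=C\ell\delta$. Together with (10) and (13) this gives

$$|\hat u-\bar u|\le C|z|/d+C\ell\delta\quad\text{wherever }d\ge R_1\delta^{1/2}. \tag{14}$$

At a fixed $t\in(0,1)$ which is not a landmark, (7) and (13) show that

$$\hat u(t)-\bar u(t)=z(t)/q'(\bar u(t))+o(\delta). \tag{15}$$

Here $t\ne\tau_*$ and $p(\tau_*)^2=1$. Part (a) follows from (8) and Lemma A.1.

*Step 4. Proof of (b).* Let $v_n(y)$ be the rescaled path in (b), and put $\zeta_{nj}=2z(\tau_j)/(\delta q''(x_j))$. By (9), (12) and the Lipschitz bound, every subsequence has a further subsequence along which $\zeta_{nj}\to\zeta$ and $v_n\to v$ locally uniformly. We show that $v=v_{\lambda_j,\zeta}$.

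By (11), $\int\phi(\lambda_jv_n')\,dy=O(\delta^2)$. Lower semicontinuity gives $m\le\lambda_jv'\le M$. By (7) and Taylor's formula, locally uniformly in $(x,y)$,

$$\delta^{-1}\bigl[\hat q(x_j+\delta^{1/2}x)-\hat p(\tau_j+\delta^{1/2}y/\lambda_j)\bigr]\to\tfrac12q''(x_j)(x^2-y^2-\zeta). \tag{16}$$

With (12) and (13), this shows that $v=h_\zeta$ for large $|y|$.

Take a large $R_2$ beyond which $v=v_{\lambda_j,\zeta}=h_\zeta$. For $0<\theta<1$, consider on $[-R_2,R_2]$ the function

$$v^\theta(y)=(1-\theta)v_{\lambda_j,\zeta}(y)+\theta\,y\,h_\zeta(R_2)/R_2 .$$

Its slopes lie in a compact subinterval of $(m/\lambda_j,M/\lambda_j)$. After adding an affine function which tends to zero, it agrees with $v_n$ at $\pm R_2$. It can then replace $v_n$ on this window and incurs no penalty there.

By (11) and (16), $\delta^{-2}\hat F(\cdot,\cdot,\hat\alpha)$ converges in the rescaled variables to $\frac14q''(x_j)^2(x^2-y^2-\zeta)^2$. Optimality of $\hat u$ therefore gives $E_\zeta(v)\le E_\zeta(v^\theta)$, with integrals over the window. Letting $\theta\to0$ and using Lemma 3.1, we get $v=v_{\lambda_j,\zeta}$.

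The map $\zeta\mapsto v_{\lambda,\zeta}$ is continuous by the scaling relation. Hence $v_n-v_{\lambda_j,\zeta_{nj}}\to0$ locally uniformly along the whole sequence. For the kernel estimates, $(\zeta_{nj})_j\Rightarrow(\zeta_j)_j$ by (8) and Lemma A.1. This proves (b).

*Step 5. Proof of (c).* Outside the windows $|y|\le R_2$, (9) and (14) bound $\delta^{-1/2}|\hat u-\bar u|$ by $C/R_2+o(1)$. Also $|v_{\lambda_j,\zeta_{nj}}(y)-y|\le C/R_2$ there, for large $R_2$. Inside the windows Step 4 applies. Letting $R_2\to\infty$ gives

$$\delta^{-1/2}\|\hat u-\bar u\|=\max_jH_{\lambda_j}(\zeta_{nj})+o(1). \tag{17}$$

The variable $\zeta_j$ is zero if $\tau_j=\tau_*$ and is a nondegenerate normal variable otherwise. □

### A.4. Proof of Theorem 4.2

For admissible $\bar u+e$ and real $a$, put

$$\mathcal D(e)=\int\bar F_xe+\Phi(\bar u+e)-\Phi(\bar u),\qquad Q(e,a)=\tfrac12\int\bigl(\bar F_{xx}e^2+2\bar F_{x\alpha}ea+\bar F_{\alpha\alpha}a^2\bigr).$$

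Optimality and the convexity of $\Phi$ give $\mathcal D\ge0$ and $\int\bar F_\alpha=0$. As $\|e\|+|a|\to0$,

$$\mathcal C(\bar u+e,\bar\alpha+a)-\mathcal C(\bar u,\bar\alpha)=\mathcal D(e)+Q(e,a)+o(\|e\|_2^2+a^2). \tag{18}$$

This proves the sufficient condition for (G1) stated in Section 3.2: use (18) near the solution and compactness away from it. Small smooth variations supported in $\Omega$ show that $\bar F_x=0$ on $\Omega$ and, by (G1), that $\bar F_{xx}\ge c$ there.

*Step 1. An $L^2$ bound.* This step is the usual consequence of quadratic growth [see Bonnans and Shapiro (2000)]. Define

$$\xi_n(t)=\frac{2(1-\bar\alpha)^2\rho(t)\,\Gamma''(\bar u(t))}{\eta\,\|g'\|}.$$

By (B1), the second derivatives of $\hat F-F$ are $O(\ell b^{s-3})=o(1)$, and $\hat F_x-F_x=O(\ell\eta)$. At $(t,\bar u(t),\bar\alpha)$ we have, uniformly in $t$,

$$\hat F_x-F_x=-\eta\xi_n+O(\ell b\eta),\qquad \hat F_\alpha-F_\alpha=O(\ell b\eta).$$

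By (B2), $\xi_n$ is bounded in $L^4$. It also tends weakly to zero in $L^2$. Indeed, $\Gamma''/\eta$ is bounded in $L^2$, its primitive $\Gamma'/\eta$ tends uniformly to zero, and $\bar u$ is bi-Lipschitz. For $\|e\|+|a|\to0$, Taylor's formula gives

$$\begin{aligned}\hat{\mathcal C}(\bar u+e,\bar\alpha+a)-\hat{\mathcal C}(\bar u,\bar\alpha)={}&\mathcal D(e)+Q(e,a)-\eta\int\xi_ne\\&+o(\eta^2+\|e\|_2^2+a^2).\end{aligned} \tag{19}$$

Put $e_n=\hat u-\bar u$ and $a_n=\hat\alpha-\bar\alpha$. They tend to zero by Lemma 4.1, and they make the left side of (19) nonpositive. By (G1) and (18),

$$\|e_n\|_2+|a_n|=O(\eta),\qquad \mathcal D(e_n)=O(\eta^2). \tag{20}$$

*Step 2. The constrained set.* We claim that, for each compact interval $S\subset\Omega_1$ and each admissible $\bar u+e$,

$$\int_S|e'|\le C_S\,\mathcal D(e)^{1/2}. \tag{21}$$

Stability estimates of this kind are familiar for bang-bang controls [see Felgenhauer (2003)].

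Integration by parts gives

$$\mathcal D(e)=\int B_e+\Lambda(1)e(1)-\Lambda(0)e(0),\qquad B_e=\phi(\bar u'+e')-\phi(\bar u')-\Lambda e'.$$

Let $T\subset\Omega$ be a compact interval around $t_0$. On $T$ we have $\Lambda=0$, and a small change of slope there contributes nothing to $\int B_e$. We use $\mathcal D\ge0$ for two kinds of variation.

First, take the function equal to $\theta e(0)$ to the left of $T$, equal to $\theta e(1)$ to the right, and affine on $T$, with $\theta>0$ small. This shows that $\Lambda(1)e(1)-\Lambda(0)e(0)\ge0$.

Second, change the slope to a constant $y$ with $\phi(y)<\infty$ on a set of small measure outside $T$, and compensate on $T$ so that the endpoints stay fixed. This shows that $\phi(y)-\phi(\bar u')\ge\Lambda(y-\bar u')$ almost everywhere. Using a countable dense set of $y$, we get $\Lambda\in\partial\phi(\bar u')$ almost everywhere.

Thus $B_e\ge0$ and $\int B_e\le\mathcal D(e)$. Also $\Lambda=0$ on $\Omega$, so $\Omega\cap\Omega_1=\emptyset$.

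For $h>0$, apply Fenchel's inequality to $\bar u'+e'$ and $\Lambda+h\operatorname{sgn}e'$, and use $\phi(\bar u')=\Lambda\bar u'-\phi^*(\Lambda)$. This gives

$$B_e\ge h|e'|-h\bigl[\psi(\Lambda+h)-\psi(\Lambda-h)\bigr].$$

The integral of the bracket over $S$ is at most $C_Sh$. Near a point where $\Lambda\ne0$, this follows because $\psi$ is bounded and locally Lipschitz. Near a point where $\Lambda'\ne0$, use $\Lambda$ as the variable of integration and the fact that $\psi$ is bounded and monotone. Finitely many such neighborhoods cover $S$. Hence $\int_S|e'|\le\mathcal D(e)/h+C_Sh$, and optimizing over $h$ proves (21).

By (20) and (21), $e_n/\eta$ is bounded on $S$ both uniformly and in total variation. It is therefore relatively compact in $L^2(S)$.

*Step 3. The free set.* Over a compact interval in $\Omega$, the function $\hat F(t,\cdot,\hat\alpha)$ is uniformly strictly convex in a fixed tube around $\bar u$. It has a unique minimizer $\tilde u(t)$ there, with $\tilde u-\bar u=O(\ell\eta)$. Moreover

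$$\tilde u'=-\hat F_{xt}/\hat F_{xx}\to-\bar F_{xt}/\bar F_{xx}=\bar u'$$

uniformly. Lemma A.2 with $\gamma=0$ shows that eventually $\hat u=\tilde u$ on any compact subset of the interior of the interval. Expand the equation $\hat F_x(t,\tilde u,\hat\alpha)=0$ and use $\ell^2b^{s-3}\to0$. Uniformly on compact subsets of $\Omega$ we obtain

$$e_n=\frac{\eta\xi_n-\bar F_{x\alpha}a_n}{\bar F_{xx}}+o(\eta),\qquad e_n'\to0. \tag{22}$$

*Step 4. Proof of (a) and (b).* Fix $\theta>0$. By (G2), choose a smooth $\chi:I\to[0,1]$ with compact support in $\Omega$, and a finite union $S$ of compact intervals in $\Omega_1$, such that $\{\chi<1\}\setminus S$ has measure at most $\theta$. Put

$$w_n=\eta\chi\xi_n/\bar F_{xx},\qquad k_n=e_n-w_n .$$

By (B1), $w_n\to0$ in $C^1$. By (22), both $\bar u+w_n$ and $\bar u+k_n$ are admissible, with slopes in $(m,M)$ on the support of $\chi$. Therefore $\mathcal D(w_n)=0$ and $\mathcal D(k_n)=\mathcal D(e_n)$. Also $\|k_n\|_2\le C\eta$, with $C$ independent of $\theta$.

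Insert (19) into the inequality $\hat{\mathcal C}(\hat u,\hat\alpha)\le\hat{\mathcal C}(\bar u+w_n,\bar\alpha)$. This gives

$$\mathcal D(k_n)+Q(k_n,a_n)\le\eta\int(1-\chi)\xi_nk_n-a_n\int\bar F_{x\alpha}w_n+o(\eta^2).$$

The second term on the right is $o(\eta^2)$, because $\xi_n\to0$ weakly. On $S$ we have $k_n=e_n$, so the contribution of $S$ to the first term is $o(\eta^2)$, by weak convergence and the compactness in Step 2. By Hölder's inequality, the rest of the first term is at most $\eta\|\xi_n\|_4\theta^{1/4}\|k_n\|_2\le C\theta^{1/4}\eta^2$.

Now apply (G1) and (18) to $(k_n,a_n)$, and use $|Q(k_n,a_n)|\le C(\|k_n\|_2^2+a_n^2)$. We get

$$\limsup_n\ \eta^{-2}\bigl[\|k_n\|_2^2+a_n^2+\mathcal D(e_n)\bigr]\le C\theta^{1/4}.$$

Since $\theta$ is arbitrary and $k_n=e_n$ on $\Omega_1$,

$$a_n=o(\eta),\qquad \mathcal D(e_n)=o(\eta^2),\qquad \|e_n\|_{L^2(\Omega_1)}=o(\eta).$$

Together with (21) this proves (b). Expansion (22) becomes

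$$\hat u-\bar u=\eta\xi_n/\bar F_{xx}+o(\eta) \tag{23}$$

uniformly on compact subsets of $\Omega$. Part (a) follows from Lemma A.1.

*Step 5. Proof of (c).* The $L^2$ bound is (20). By (G2), there is a finite union $S$ of compact intervals in $\Omega_1$ outside which $\bar F_{xx}\ge c_1>0$. Put $\gamma=C_1\ell\eta$, with $C_1$ large, and $e^+=(e_n-\gamma)_+$. By Step 2, $e^+=0$ on $S$.

The paths $\hat u-e^+$ and $\bar u+e^+$ lie between $\hat u$ and $\bar u$, and are obtained by exchanging their slopes on $\{e^+>0\}$. They are therefore admissible, and

$$\Phi(\hat u)-\Phi(\hat u-e^+)=\Phi(\bar u+e^+)-\Phi(\bar u).$$

Consequently

$$\begin{aligned}0&\ge\hat{\mathcal C}(\hat u,\hat\alpha)-\hat{\mathcal C}(\hat u-e^+,\hat\alpha)\\&=\mathcal D(e^+)+\int_{\{e^+>0\}}\int_\gamma^{e_n(t)}\bigl[\hat F_x(t,\bar u(t)+y,\hat\alpha)-\bar F_x(t)\bigr]dy\,dt .\end{aligned}$$

Since $\|e_n\|\to0$ and $a_n=O(\eta)$, the bracket is at least $c_1y/2-C\ell\eta$. This is positive for $y\ge\gamma$ when $C_1$ is large. As $\mathcal D(e^+)\ge0$, we must have $e^+\equiv0$. The lower bound on $e_n$ is symmetric. Thus $\|e_n\|=O(\ell\eta)$ for either bandwidth. □

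### A.5. Proof of Theorem 4.3

The estimates (12), (15), (23) and $\|e_n\|=O(\ell\eta)$ apply both to $\hat u$ and to $u^*$, uniformly over $\mathcal N_n$. The leading terms in (15) and (23) are uniformly $O_P(\delta)$ and $O_P(\eta)$, by (8) and the moment bounds in the proof of Lemma A.1. The triangle inequality gives the upper bounds.

For the lower bounds we use two standard facts [Tsybakov (2009), Theorems 2.2 and 2.5].

1. If two targets are at least $2\epsilon$ apart and the corresponding laws have Kullback–Leibler divergence at most $k$, then every estimator errs by at least $\epsilon$ with probability at least $e^{-k}/4$ under one of them.
2. If $N+1$ targets are pairwise at least $2\epsilon$ apart, $N\to\infty$, and each law has divergence at most $(\log N)/10$ from the first, then the maximal probability of such an error is bounded away from zero.

Take $\Psi\in C^\infty$, supported in $[-1,1]$, with $\Psi(0)\Psi'(0)\Psi''(0)\ne0$. For $t\in(0,1)$ put

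$$g_t^*(x)=g(x)+\theta b^s\Psi\bigl((x-\bar u(t))/b\bigr).$$

For small fixed $\theta>0$ the pair $(f,g_t^*)$ lies in $\mathcal N_n$. Under Gaussian errors its divergence from $(f,g)$ is at most $C\theta^2nb^{2s+1}$, which is bounded under (4).

In the exact case with $t\ne\tau_*$, (8) gives $|z(t)|\asymp\delta$ for this pair. If $t$ is not a landmark, (15) gives $|u^*(t)-\bar u(t)|\ge c\delta$. If $t$ is a landmark, (17) gives $\|u^*-\bar u\|\ge c\delta^{1/2}$. In case (c), (23) gives $|u^*(t)-\bar u(t)|\ge c\eta$. The first fact now proves (a), (b) and (c).

For (d), take a compact interval in $\Omega$ on which $\rho\ne0$. Choose $N\asymp1/b$ points $t_i$ in it such that the perturbations have disjoint supports. By (23), uniformly in $i$, the path for $(f,g_{t_i}^*)$ differs from $\bar u$ by at least $c\eta$ at $t_i$ and by $o(\eta)$ at the other chosen points. These paths and $\bar u$ are thus pairwise $c\eta$ apart in the supremum norm. The divergences are at most $C\theta^2\log n$, which is below $(\log N)/10$ for small $\theta$. The second fact applies. □

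### A.6. Proof of Theorem 4.4

*Upper bound.* Note that $b^{r-1}=\delta/b$ and $\delta^{1/2}=o(b)$. By (B3), (8) and (14), both $\hat u$ and $u^*$ are within $O(b^{r-1})$ of $\bar u$ wherever $d\ge b/2$.

The zeros of $p'$ are simple, since $p''(\tau_j)=q''(x_j)\lambda_j^2$. By (B1), $\hat p'$ has exactly one zero near each landmark and no others in $I$, and that zero is at distance $O(\ell\delta/b)=o(b)$ from the landmark. Thus $\hat u-u^*=O(b^{r-1})$ at all interpolation nodes and outside the replaced intervals.

Let $\tau^\circ$ and $x^\circ$ be the critical points of $p^*$ and $q^*$ near $\tau_j$ and $x_j$. As before, $\tau^\circ-\tau_j=o(b)$. The path $u^*$ is bi-Lipschitz and close to $\bar u$, and $p^*=q^*\circ u^*$. Hence $u^*(\tau^\circ)=x^\circ$, and $S_q\circ u^*=S_p$ near $\tau^\circ$, where

$$S_p(t)=\operatorname{sgn}(t-\tau^\circ)\,|p^*(t)-p^*(\tau^\circ)|^{1/2}$$

and $S_q$ is defined in the same way at $x^\circ$.

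By Taylor's formula, $S_p$ is a polynomial of degree at most $r-2$, with linear coefficient bounded away from zero, plus $O(|t-\tau^\circ|^{r-1})$. The analogous statement holds for $S_q$, and all constants are uniform over the class. Inverting, we find that $u^*$ is a polynomial of degree at most $r-2$ plus $O(b^{r-1})$ on $|t-\tau^\circ|\le Cb$. Interpolation reproduces that polynomial and has a norm independent of $b$. Hence $\|\check u-u^*\|=O(b^{r-1})$.

*Lower bound.* Take an even $\Psi\in C^\infty$, supported in $[-1,1]$, with $\Psi(0)=1$. Put

$$\omega(x)=\theta b^{r-1}\Psi\bigl((x-x_1)/b\bigr),\qquad h(x)=x+\omega(x),\qquad G=g^{(\nu)}.$$

Define $g^*$ by $g^{*(\nu)}=G\circ h$, with $g^*=g$ to the left of the support of $\omega$. On this support $G'=O(b)$, and $\omega^{(i)}=O(\theta b^{r-1-i})$. The chain rule and the continuity of $G^{(r)}$ give

$$|(G\circ h-G)^{(k)}|\le(C\theta+o(1))\,b^{r-k},\qquad 0\le k\le r .$$

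If $\nu=1$, integration gives $|g^*-g|\le(C\theta+o(1))b^s$. To the right of the support, $g^*-g$ is then the constant

$$\int(G\circ h-G)=\int\Bigl[G''(x_1)(x-x_1)\omega+O(b^2|\omega|+\omega^2)\Bigr]dx=O(b^{s+1}),$$

where we used that $\Psi$ is even and $r\ge3$. For either value of $\nu$ and small $\theta$, the pair $(f,g^*)$ therefore lies in $\mathcal N_n$. Its divergence from $(f,g)$ is $O(nb^{2s+1})=O(1)$.

For large $n$, $h$ is a diffeomorphism of $J$, so the normalizing constant of $G$ is unchanged. The path $h^{-1}\circ\bar u$ has the endpoints of $\bar u$, has slopes in $(m,M)$ and aligns the new pair exactly. So the pair belongs to the restricted class. Its target sends $\tau_1$ to the critical point

$$h^{-1}(x_1)=x_1-(1+o(1))\,\theta b^{r-1},$$

whereas $\bar u(\tau_1)=x_1$. The first fact of Section A.5 completes the proof. □

## References

Bhaumik, D., Srivastava, R. and Sengupta, D. (2017). Feature sensitive curve registration by kernel matching. arXiv:1704.03127.

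Bonnans, J. F. and Shapiro, A. (2000). *Perturbation Analysis of Optimization Problems.* Springer, New York.

Chakraborty, A. and Panaretos, V. M. (2021). Functional registration and local variations: identifiability, rank, and tuning. *Bernoulli* **27** 1103–1130.

Chen, Y. and Müller, H.-G. (2022). Uniform convergence of local Fréchet regression, with applications to locating extrema and time warping for metric space valued trajectories. *Ann. Statist.* **50** 1573–1592.

Felgenhauer, U. (2003). On stability of bang-bang type controls. *SIAM J. Control Optim.* **41** 1843–1867.

Gasser, T. and Müller, H.-G. (1984). Estimating regression functions and their derivatives by the kernel method. *Scand. J. Statist.* **11** 171–185.

Kneip, A. and Gasser, T. (1992). Statistical tools to analyze data representing a sample of curves. *Ann. Statist.* **20** 1266–1305.

Marron, J. S., Ramsay, J. O., Sangalli, L. M. and Srivastava, A. (2015). Functional data analysis of amplitude and phase variation. *Statist. Sci.* **30** 468–484.

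Müller, H.-G. (1985). Kernel estimators of zeros and of location and size of extrema of regression functions. *Scand. J. Statist.* **12** 221–232.

Ramsay, J. O. and Li, X. (1998). Curve registration. *J. Roy. Statist. Soc. Ser. B* **60** 351–363.

Sakoe, H. and Chiba, S. (1978). Dynamic programming algorithm optimization for spoken word recognition. *IEEE Trans. Acoust. Speech Signal Process.* **26** 43–49.

Stampacchia, G. (1965). Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier* **15** 189–257.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* **8** 1348–1360.

Tang, R. and Müller, H.-G. (2008). Pairwise curve synchronization for functional data. *Biometrika* **95** 875–889.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Wang, K. and Gasser, T. (1997). Alignment of curves by dynamic time warping. *Ann. Statist.* **25** 1251–1276.

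Wang, K. and Gasser, T. (1999). Synchronizing sample curves nonparametrically. *Ann. Statist.* **27** 439–460.

Wu, W. (2026). Sobolev-regularized objective functions for robust pairwise alignment of functional data. arXiv:2604.11990.
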